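\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Optimal null controls for nonlinear parabolic equations and their linear approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a quadratic optimal control problem for a nonlinear parabolic equation with the same problem for its linearization, the heat equation, when the state must vanish exactly at the final time. The minimal-energy null control is a special case. For one-dimensional quasi-linear equations controlled on finitely many intervals, and data of small size $\delta$, we prove that the optimal control is unique and lies within $C\delta^2$ of the linear one. This order is sharp. The same holds in dimensions $n\le6$ for semilinear terms with bounded second derivative, if the uncontrolled region consists of nearly round bodies. In the plane, for any smooth control region, a semilinear term of power type $k$ gives the order $\delta^k$ once $k$ exceeds a threshold depending on the geometry. Some condition of this kind is necessary. For any odd $k\ge3$ and $\theta\in(0,1)$, we give a tracking problem with the nonlinearity $|y|^k$, in a disk controlled on a small concentric disk, for which the error exceeds $\delta^{1+\theta}$. The positive results rest on an exponential decay, outside the control region, of all small null-controlled trajectories.
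\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, optimal control, null controllability, linear approximation, Carleman estimate

\medskip

\noindent{\bf AMS subject classifications}. 35K59, 49J20, 49K20, 93B05, 93C20.

\section{Introduction}

A linear model is useful in design only if the control that it selects is close to the one that the nonlinear model would select. In many thermal processes the final temperature is prescribed, and one looks for the cheapest way to reach it. This paper studies whether linearization is reliable for such problems.

Let $T>0$, let $\Omega\subset\R^n$ be a bounded domain with smooth boundary $\Gamma$, and write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The control acts on an open set $\omega\subset\Omega$, and $D=\Omega\setminus\overline\omega$ is the uncontrolled region. We assume that both sets are nonempty and that $\gamma=\partial\omega\cap\Omega$ is a compact smooth hypersurface, with $\omega$ on one side and $D$ on the other. For $n=1$, this means that $\omega$ is a finite union of intervals with disjoint closures. We compare the equation
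\begin{equation}\label{NL}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n(a^{ij}(y)y_{x_i})_{x_j}+f(y)=\chi_\omega u&\mbox{in }Q,\\
y=0&\mbox{on }\Sigma,\\
y(0)=y_0&\mbox{in }\Omega
\end{array}\right.
\end{equation}
with the heat equation
\begin{equation}\label{LIN}
\left\{\begin{array}{ll}
w_t-\Delta w=\chi_\omega v&\mbox{in }Q,\\
w=0&\mbox{on }\Sigma,\\
w(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $a^{ij}=a^{ji}\in C^3(\R)$ and $f\in C^2(\R)$. Throughout the paper we assume
$$
{\bf(H)}\qquad (a^{ij}(0))_{1\le i,j\le n}=I,\qquad f(0)=f'(0)=0,
$$
so that (\ref{LIN}) is the linearization of (\ref{NL}) at zero.

Set $U=L^2(\omega\times(0,T))$ and $\W=\{y\in W^{2,1}_2(Q)\mid y=0\mbox{ on }\Sigma\}$. For $y_0\in H^1_0(\Omega)$, let $\A_1(y_0)$ be the set of pairs $(u,y)\in U\times\W$ which satisfy (\ref{NL}) and $y(T)=0$. Let $\A_2(y_0)$ be the corresponding set for (\ref{LIN}). Given $\alpha\ge0$, $\beta>0$ and $y_d\in L^2(Q)$, define
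$$
J(u,y)=\frac\alpha2\int_Q|y-y_d|^2dxdt+\frac\beta2\int_0^T\!\!\int_\omega|u|^2dxdt .
$$
Our two problems are
$$
{\bf(P_1)}\quad\min_{(u,y)\in\A_1(y_0)}J(u,y)\qquad\mbox{and}\qquad{\bf(P_2)}\quad\min_{(v,w)\in\A_2(y_0)}J(v,w).
$$
The heat equation is null controllable (\cite{FI,LR}), so ${\bf(P_2)}$ has a unique optimal pair $(\overline v,\overline w)$. For $\alpha=0$, $\overline v$ is the minimal-energy null control, also called the HUM control.

The comparison of such problems for data of small size $\delta$ was begun by Liu, Wang and Zhang \cite{LWZ1}. Without a terminal constraint, and with controls in a small ball of $L^p$, they proved that the optimal controls differ by $O(\delta^{1+\theta})$ for some $\theta>0$, and by $O(\delta^2)$ when both are interior to the ball. In \cite{LWZ2} they constrained $y(T)$ to a ball of radius proportional to $\delta$, under a strict feasibility condition which excludes a point target. For the point target, Kumar, Liu and Zhang \cite{KLZ} constructed a null control for each equation so that the two differ by $O(\delta^2)$. Their controls are designed for this purpose, and the result does not apply to a prescribed null control such as $\overline v$. We also mention \cite{LZ} on the local controllability of quasi-linear equations, and \cite{S} on the Lipschitz continuity of the minimal energy for semilinear ones. We know of no earlier estimate of order two between the solutions of ${\bf(P_1)}$ and ${\bf(P_2)}$.

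The difficulty is that a control cannot cancel an arbitrary source term at time $T$, because the states that it produces are analytic in $D$. Thus the smallness of the nonlinear terms is not enough. The usual remedy (\cite{FI,LTT}) is to consider only controls and states that decay exponentially as $t\to T$, but this changes the optimization problem. For holomorphic semilinear terms, on an interval or a ball with boundary control, one can work instead in spaces of holomorphic functions (\cite{EBT,ET}). We use neither weights in the cost nor analyticity. It turns out that the answer then depends on the geometry.

\begin{definition}\label{def}
A function $\psi\in C^\infty(\overline\Omega)$ is a defining function if $\psi>0$ in $D$, $\psi<0$ in $\omega$, its zero set in $\overline\Omega$ is $\gamma$, $\nabla\psi\ne0$ on $\gamma$, and the normal derivative $\partial_\nu\psi$ vanishes on $\Gamma\cap\overline D$. The set $D$ is nearly round if some defining function satisfies
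\begin{equation}\label{round}
-\tfrac12I<\nabla^2\psi<-\tfrac14I\quad\mbox{on }\overline D.
\end{equation}
\end{definition}

For $n=1$, $D$ is always nearly round. On each component of $D$, take $\psi=\frac3{16}(d^2-|x-x_0|^2)$. Here $x_0$ is the endpoint on $\Gamma$ if there is one, and the midpoint otherwise, and $d$ is chosen so that $\psi$ vanishes at the endpoints in $\gamma$. For $n\ge2$, an example is a finite union of ellipsoids with disjoint closures in $\Omega$, each having axis ratios less than $\sqrt2$.

We treat the following three cases, in which $k$ denotes the order of the nonlinearity.

\smallskip

\noindent${\bf(A_1)}$ $n=1$ and $k=2$.

\noindent${\bf(A_2)}$ $2\le n\le6$, $k=2$, $(a^{ij})\equiv I$, $f''$ is bounded, and $D$ is nearly round.

\noindent${\bf(A_3)}$ $n=2$, $k\ge k_0$, $(a^{ij})\equiv I$, and $|f''(y)|\le C|y|^{k-2}$ for all $y\in\R$.

\smallskip

\noindent The constant $k_0\ge2$ depends only on $\Omega$ and $\omega$, and is fixed in Section \ref{sec2}. The letters $C$ and $c$ stand for positive constants which do not depend on the data $y_0,y_d$ or on the controls.

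We first compare all small null controls of the two equations.

\begin{proposition}\label{prop}
Assume one of ${\bf(A_1)}$--${\bf(A_3)}$. Then there is $\delta_0>0$ such that the following hold.

\noindent$(1)$ If $(v,w)\in\A_2(y_0)$ and $\ve=|y_0|_{H^1(\Omega)}+|v|_U\le\delta_0$, then some $(u,y)\in\A_1(y_0)$ satisfies
\begin{equation}\label{close}
|u-v|_U+|y-w|_\W\le C\ve^k.
\end{equation}
$(2)$ If $(u,y)\in\A_1(y_0)$ and $\ve=|y_0|_{H^1(\Omega)}+|u|_U\le\delta_0$, then some $(v,w)\in\A_2(y_0)$ satisfies $(\ref{close})$.
\end{proposition}

The proof gives a diffeomorphism between the small elements of $\A_1(y_0)$ and those of $\A_2(y_0)$. This leads to our first main result.

\begin{theorem}\label{th1}
Assume one of ${\bf(A_1)}$--${\bf(A_3)}$. Then there is $\delta_1>0$ such that, whenever $y_0\in H_0^1(\Omega)$ and $y_d\in L^2(Q)$ satisfy
$$
\delta=|y_0|_{H^1(\Omega)}+|y_d|_{L^2(Q)}\le\delta_1,
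$$
the problem ${\bf(P_1)}$ has exactly one optimal pair $(\overline u,\overline y)$. Moreover,
$$
|\overline u-\overline v|_U+|\overline y-\overline w|_\W\le C\delta^k\qquad\mbox{and}\qquad|J(\overline u,\overline y)-J(\overline v,\overline w)|\le C\delta^{k+1}.
$$
\end{theorem}

In particular, for small data, a one-dimensional quasi-linear equation has a unique null control of minimal $L^2$ norm, and the HUM control of the heat equation approximates it to second order.

\begin{remark}
The order $k$ is sharp. Take $(a^{ij})\equiv I$, $f(y)=|y|^k$ and the data $\ve(y_0,y_d)$, with any fixed $y_0\ne0$. Then $\overline w=\ve w_1$ with $w_1\ne0$. Let $e_1>0$ be a first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda_1$. Testing the equation of $\overline y-\overline w$ with $\varphi=e^{\lambda_1t}e_1$ gives
$$
\int_0^T\!\!\int_\omega(\overline u-\overline v)\varphi\,dxdt=\int_Q|\overline y|^k\varphi\,dxdt=\ve^k\Big(\int_Q|w_1|^k\varphi\,dxdt+o(1)\Big)\quad\mbox{as }\ve\to0.
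$$
Hence $|\overline u-\overline v|_U\ge c\,\ve^k$ for small $\ve>0$, with $c$ depending on $(y_0,y_d)$.
\end{remark}

The results of \cite{LWZ1,LWZ2,KLZ} impose no condition on the shape of the control region. Our second main result shows that such a condition is needed here.

\begin{theorem}\label{th2}
Let $k\ge3$ be an odd integer and $\theta\in(0,1)$. There is $r_0=r_0(k,\theta)\in(0,1/2)$ with the following property. Let $\Omega$ be the unit disk in $\R^2$ and $\omega$ the concentric disk of radius $r\le r_0$. Assume that $\alpha>0$, $(a^{ij})\equiv I$ and
$$
\big|f(y)-|y|^k\big|\le C|y|^{k+1}\quad\mbox{for all }y\in\R.
$$
Then there is $y_*\in C^\infty(\overline Q)$ such that, for $y_0=0$, $y_d=\delta y_*$ and all sufficiently small $\delta>0$, the problem ${\bf(P_1)}$ has an optimal pair, and
$$
|u-\overline v|_U>\delta^{1+\theta}\quad\mbox{for every }(u,y)\in\A_1(0).
$$
\end{theorem}

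Thus no null control of the nonlinear equation, optimal or not, lies within $\delta^{1+\theta}$ of the linear optimal control. The choice $f(y)=|y|^3/(1+y^2)$ shows that the condition on $D$ cannot be dropped from ${\bf(A_2)}$. The choice $f(y)=|y|^k$ shows that the threshold in ${\bf(A_3)}$ must tend to infinity as $r\to0$.

The idea behind the positive results is as follows. A source can be cancelled if it decays like $e^{-k\psi(x)/(T-t)}$ in $D$. On the other hand, the condition $y(T)=0$ alone forces a small trajectory to decay like $e^{-\psi(x)/(T-t)}$ in $D$, whichever $L^2$ control is used. Its nonlinear terms can therefore be cancelled. Since no decay is imposed on the control, we prove both facts up to the interface $\gamma$, without losing a power of $T-t$.

Several tools come from earlier work. The weight $(d^2-|x|^2)/(4(T-t))$ was used for observability by Dard\'e and Ervedoza \cite{DE}, and Gaussian Carleman weights are classical for backward uniqueness (\cite{ESS}). The proof of Theorem \ref{th2} uses whispering gallery eigenfunctions, whose effect on observability was studied by Laurent and L\'eautaud \cite{LL}, and a power series as in the flatness method \cite{MRR}.

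\begin{remark}
Quasi-linear equations are covered only for $n=1$, since for $n\ge2$ an $L^2$ control need not give a bounded state. We do not claim that $(\ref{round})$ is the best geometric condition. Theorem $\ref{th2}$ uses the tracking term, and we do not know whether a similar example exists for $\alpha=0$.
\end{remark}

Section \ref{sec2} contains the weighted estimates and the proof of Proposition \ref{prop}. Theorems \ref{th1} and \ref{th2} are proved in Sections \ref{sec3} and \ref{sec4}. The Appendix proves the Carleman estimate used in Section \ref{sec2}.

\section{Proof of Proposition \ref{prop}}\label{sec2}

Write $L=\partial_t-\Delta$ and $\psi^+=\max\{\psi,0\}$, and let $|\cdot|_2$ be the $L^2$ norm in space and time. Fix $\xi\in C^\infty(\R;[0,1])$ with $\xi=0$ on $(-\infty,-2]$ and $\xi=1$ on $[-1,\infty)$.

We start from a Carleman estimate in a reversed time variable $\tau$. The sign $\sigma=1$ corresponds to the state equation, and $\sigma=-1$ to its adjoint.

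\begin{lemma}\label{carl}
Let $\phi$ be a defining function, $\sigma\in\{1,-1\}$, $\mu\in\R$ and $\ell\in(0,\infty]$. Assume that on $\{x\in\overline\Omega\mid0\le\phi\le\ell\}$,
\begin{equation}\label{pc}
\sigma(4\nabla^2\phi+\mu I)>0,\qquad
\sigma\big[4\nabla^2\phi(\nabla\phi,\nabla\phi)+(4-\mu)|\nabla\phi|^2+(2-\mu)\phi\big]>0.
\end{equation}
Put $s=\phi(x)/\tau$. Then there are $\tau_*\in(0,T)$ and $C>0$ such that, for $j\in\{0,2\}$,
\begin{equation}\label{C}
\Big|\frac{\tau^je^{\sigma s}}{(s+3)^2}\Big(\frac{|p|}{\tau^2}+\frac{|\nabla\phi\cdot\nabla p|}{\tau}\Big)\Big|_2\le C\big|\tau^je^{\sigma s}(\sigma p_\tau+\Delta p)\big|_2
\end{equation}
for all $p\in W^{2,1}_2(\Omega\times(0,\tau_*))$ which vanish on $\Gamma$, near $\tau=0$ and $\tau=\tau_*$, and outside $\{-2\tau\le\phi\le\ell\}$. The norms are taken over this last set.
\end{lemma}

A simple sufficient condition for (\ref{pc}) with $\ell=\infty$ is
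\begin{equation}\label{pc2}
\sigma\big(\nabla^2\phi+\tfrac12I\big)>0\quad\mbox{on }\overline D.
\end{equation}
Indeed, take $\mu=2-\sigma\ve$ with $\ve>0$ small. The first inequality in (\ref{pc}) is then clear, and the second expression is at least $\ve(|\nabla\phi|^2+\phi)>0$.

The next lemma bounds the growth of adjoint states in $D$.

\begin{lemma}\label{obs}
Let $\psi$ be a defining function. There is $k_0=k_0(\Omega,\omega,\psi)\ge2$ such that the following holds. Let $k\ge2$, and assume either that $k\nabla^2\psi<-\frac12I$ on $\overline D$, or that $k\ge k_0$. Then every $\varphi\in\W$ with $\varphi_t+\Delta\varphi=0$ satisfies
\begin{equation}\label{O}
|\varphi(0)|_{L^2(\Omega)}+\big|e^{-k\psi^+/(T-t)}\varphi\big|_2\le C|\varphi|_U.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Put $\tau=T-t$. The classical observability inequality on a time interval of length $\tau$ has a constant $e^{C(1+1/\tau)}$, with $C=C(\Omega,\omega)$ (\cite{FZ,FI}). Together with the smoothing effect, it gives $C_0=C_0(\Omega,\omega)>0$ such that
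\begin{equation}\label{O0}
|\varphi(T-\tau)|_{H^1(\Omega)}\le Ce^{C_0/\tau}|\varphi|_U,\qquad0<\tau\le T.
\end{equation}
This bounds $\varphi(0)$. It remains to estimate the weighted norm over $D\times(0,T)$.

\smallskip

{\bf Step 1.} We find $\phi$, $\mu$, $\ell$ satisfying (\ref{pc}) with $\sigma=-1$, and $\kappa\in(0,k)$, such that
\begin{equation}\label{phi}
\phi\le\kappa\psi\ \mbox{ in }D,\qquad\ell\ge2C_0.
\end{equation}
If $k\nabla^2\psi<-\frac12I$ on $\overline D$, take $\phi=\kappa\psi$ with $\kappa$ close to $k$, take $\ell=\infty$, and use (\ref{pc2}).

For the other case, set $\mu_1=1+4\max\|\nabla^2\psi\|$ and
$$
\phi_1=\lambda^{-1}(1-e^{-\lambda\psi}),\qquad\phi=\kappa\phi_1,\qquad\mu=-\kappa\mu_1,
$$
with $\lambda,\kappa\ge1$. Then $\phi_1\le\psi$ and $\nabla^2\phi_1=e^{-\lambda\psi}(\nabla^2\psi-\lambda\nabla\psi\otimes\nabla\psi)$, so the first inequality in (\ref{pc}) holds on $\overline D$. The bracket in the second one equals
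$$
\kappa^3\big[4\nabla^2\phi_1(\nabla\phi_1,\nabla\phi_1)+\mu_1|\nabla\phi_1|^2\big]+O(\kappa^2).
$$
On $\gamma$, the coefficient of $\kappa^3$ is at most $2\mu_1|\nabla\psi|^2-4\lambda|\nabla\psi|^4$. Fix $\lambda$ so that this is negative. The coefficient is then negative on $\{0\le\phi_1\le d\}$ for some $d>0$. Now fix $\kappa$ so large that (\ref{pc}) and (\ref{phi}) hold with $\ell=\kappa d$, and set $k_0=\kappa+1$.

\smallskip

{\bf Step 2.} Let $s=\phi/\tau$, $\tau_0=\tau_*/2$ and
$$
p=\xi(s)\,\xi(-2\tau/\tau_0)\,\xi(-2\phi/\ell)\,\varphi .
$$
The derivatives of the second cut-off are supported in $\{\tau\ge\tau_0/2\}$, and those of the third in $\{\phi\ge\ell/2\}$. Since $\ell/2\ge C_0$,
\begin{equation}\label{comm}
\tau^2e^{-s}|p_\tau-\Delta p|\le C(|\varphi|+\tau|\nabla\varphi|)\chi_{\{-2\le s\le-1\}}+Ce^{-C_0/\tau}(|\varphi|+|\nabla\varphi|).
\end{equation}
Choose a nonnegative $\xi_1\in C_0^\infty(-3,0)$ equal to $1$ on $[-2,-1]$, and set $\Xi=\tau^2\xi_1(s)$. This function vanishes for $x\notin\omega$, and $|\Xi_\tau|+|\Delta\Xi|\le C$. Multiplying $\varphi_\tau=\Delta\varphi$ by $\Xi\varphi$, we get
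$$
\int_Q\Xi|\nabla\varphi|^2dxdt\le\frac12\int_Q(\Xi_\tau+\Delta\Xi)\varphi^2dxdt\le C|\varphi|_U^2.
$$
By this and (\ref{O0}), the right side of (\ref{comm}) has $L^2$ norm at most $C|\varphi|_U$.

Apply (\ref{C}) with $\sigma=-1$ and $j=2$ to $(1-\xi(-\tau/\ve))p$. The new cut-off adds at most $C\ve|\varphi|_2$ to the right side. Letting $\ve\to0$, we obtain
$$
\big|e^{-s}(s+3)^{-2}\varphi\big|_{L^2(\{0<\phi<\ell/2,\ \tau<\tau_0/2\})}\le C|\varphi|_U.
$$
In $D$, (\ref{phi}) gives $e^{-k\psi/\tau}\le e^{-ks/\kappa}\le Ce^{-s}(s+3)^{-2}$. On the remaining part of $D\times(0,T)$ we have $e^{-k\psi/\tau}\le Ce^{-C_0/\tau}$, and (\ref{O0}) applies. This proves (\ref{O}). \hfill$\Box$

\medskip

We now fix $\psi$. In the cases ${\bf(A_1)}$ and ${\bf(A_2)}$ it is a function satisfying (\ref{round}). In the case ${\bf(A_3)}$, we take a defining function which is the signed distance near $\gamma$ and locally constant near $\Gamma$, and multiply it by a small positive constant. Lemma \ref{obs} then provides $k_0$. In all three cases, (\ref{O}) holds and
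\begin{equation}\label{lower}
\nabla^2\psi>-\tfrac12I\quad\mbox{on }\overline D.
\end{equation}

For $y\in\W$ and $0<t\le T$, put $Q_t=\Omega\times(0,t)$ and
$$
\mathcal M_y(t)=|y|_{W^{2,1}_2(Q_t)}+|y|_{C([0,t];H^1(\Omega))}.
$$
The standard energy estimate and the Gagliardo--Nirenberg inequalities give, with $C$ independent of $t$,
\begin{equation}\label{mr}
\mathcal M_y(t)\le C\big(|y(0)|_{H^1(\Omega)}+|Ly|_{L^2(Q_t)}\big)
\end{equation}
and
\begin{equation}\label{emb}
\begin{array}{ll}
|y|_{L^\infty(Q_t)}+|y_x|_{L^4(Q_t)}\le C\mathcal M_y(t)&\mbox{in the case }{\bf(A_1)},\\[1mm]
|y|_{L^{2k}(Q_t)}\le C\mathcal M_y(t)&\mbox{in the cases }{\bf(A_2)},\ {\bf(A_3)}.
\end{array}
\end{equation}
For the last line, use $|y|_{L^4(\Omega)}^2\le C|y|_{H^1(\Omega)}|y|_{H^2(\Omega)}$ when $n\le6$, and $H^1(\Omega)\subset L^{2k}(\Omega)$ when $n=2$.

For $h\in[0,1]$, define the weight
$$
\rho_h(x,t)=\exp\Big(\frac{\psi^+(x)}{T+h-t}\Big).
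$$
Note that $\rho_h\ge1$, and that $\rho_h=1$ on $\omega\times(0,T)$. Set
$$
\|y\|_h=\left\{\begin{array}{ll}
|y|_\W+|\rho_hy|_{L^\infty(Q)}+|\rho_hy_x|_{L^4(Q)}+|\rho_hy_{xx}|_2&\mbox{in the case }{\bf(A_1)},\\[1mm]
|y|_\W+|\rho_hy|_{L^{2k}(Q)}&\mbox{in the cases }{\bf(A_2)},\ {\bf(A_3)}.
\end{array}\right.
$$
For each $y\in\W$, the function $h\mapsto\|y\|_h$ is finite and continuous on $(0,1]$. As $h\downarrow0$, it increases to $\|y\|_0$, which may be infinite.

\begin{lemma}\label{decay}
There is $C>0$ such that, for all $h\in[0,1]$ and all $y\in\W$ with $y(T)=0$,
$$
\|y\|_h\le C\big(|y(0)|_{H^1(\Omega)}+|\rho_h^2Ly|_2\big).
$$
\end{lemma}

\noindent{\bf Proof.} Since $\rho_h\le\rho_0$, it suffices to treat $h>0$. Let $E=|y(0)|_{H^1(\Omega)}+|\rho_h^2Ly|_2$. By (\ref{mr}), $|y|_\W\le CE$. Put $\tau=T+h-t$ and extend $y$ by zero to $0<\tau<h$. The extension is in $W^{2,1}_2$ because $y(T)=0$. By (\ref{lower}), there is $\kappa\in(1,2)$ such that $\phi=\kappa\psi$ satisfies (\ref{pc2}) with $\sigma=1$. Set
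$$
s=\phi/\tau,\qquad q=\tau^{-2}|y|+\tau^{-1}|\nabla\phi\cdot\nabla y|.
$$

{\bf Step 1.} We prove that
\begin{equation}\label{q}
|\chi_D\rho_hq|_2\le CE.
\end{equation}
Let $\tau_0\in(0,\tau_*)$, to be chosen below, and put
$$
\xi_0=\xi(-2\tau/\tau_0),\qquad\mathcal I=\big|\xi_0e^s(s+3)^{-2}q\big|_{L^2(\{s>0\})}.
$$
The quantity $\mathcal I$ is finite, because $y=0$ for $\tau<h$. Apply (\ref{C}) with $\sigma=1$ and $j=0$ to $p=\xi(s)\xi_0y$. Since $y_\tau+\Delta y=-Ly$ and $e^s\le\rho_h^2$, we find
\begin{equation}\label{I}
\mathcal I\le C_1|\xi_0q|_{L^2(\{-2<s<-1\})}+C(\tau_0)E,
\end{equation}
where $C_1$ does not depend on $\tau_0$.

We absorb the first term on the right by comparing it with a layer in which the weight is larger. For some $d>0$, the flow of $\nabla\phi/|\nabla\phi|^2$ identifies $\{|\phi|\le d\}$ with $\gamma\times[-d,d]$, with Jacobian bounded above and below. Let $\Lambda\ge1$ and suppose that $(\Lambda+1)\tau_0\le d$. For fixed $\tau\le\tau_0$, let $\hat y(s)$ be the restriction of $y$ to a flow line, parametrized by $s\in(-2,\Lambda+1)$. Then $q$ is comparable to $\tau^{-2}(|\hat y|+|\hat y'|)$, and
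$$
\tau^{-2}|\hat y''|\le C(|\nabla^2y|+|\nabla y|).
$$
Taylor's formula, averaged over base points in $(\Lambda,\Lambda+1)$, gives
$$
|\hat y|_{H^1(-2,-1)}\le C\Lambda|\hat y|_{H^1(\Lambda,\Lambda+1)}+C(\Lambda)|\hat y''|_{L^2(-2,\Lambda+1)}.
$$
Multiply by $\xi_0\tau^{-2}$, take squares, and integrate over the flow lines and in $\tau$ with the measure $\tau\,d\tau$. This yields
\begin{align*}
|\xi_0q|_{L^2(\{-2<s<-1\})}&\le C_2\Lambda|\xi_0q|_{L^2(\{\Lambda<s<\Lambda+1\})}+C(\Lambda)|y|_\W\\
&\le C_2\Lambda(\Lambda+4)^2e^{-\Lambda}\,\mathcal I+C(\Lambda)E,
\end{align*}
where $C_2$ depends on neither $\Lambda$ nor $\tau_0$. Choose first $\Lambda$ with $C_1C_2\Lambda(\Lambda+4)^2e^{-\Lambda}\le1/2$, and then $\tau_0$. By (\ref{I}), $\mathcal I\le CE$. In $D$ we have $\rho_h=e^{s/\kappa}\le Ce^s(s+3)^{-2}$, and for $\tau\ge\tau_0/2$ all the weights are bounded. Hence (\ref{q}) holds, with $C$ independent of $h$.

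\smallskip

{\bf Step 2.} Let $\Theta\in C^\infty(\R)$ vanish on $(-\infty,0]$ and equal the identity on $[1,\infty)$. The smooth weight $\tilde\rho=e^{\Theta(\psi/\tau)}$ is comparable to $\rho_h$. Its gradient is parallel to $\nabla\phi$, and
$$
|\tilde\rho_t|+|\nabla^2\tilde\rho|\le C\tau^{-2}\chi_D\rho_h,\qquad|\nabla\tilde\rho|\le C\tau^{-1}\chi_D\rho_h,\qquad|\nabla\tilde\rho\cdot\nabla y|\le C\chi_D\rho_hq.
$$
Therefore $|L(\tilde\rho y)|\le C\rho_h(|Ly|+\chi_Dq)$. By (\ref{mr}) and (\ref{q}), $\mathcal M_{\tilde\rho y}(T)\le CE$. In the cases ${\bf(A_2)}$ and ${\bf(A_3)}$, the lemma now follows from (\ref{emb}). In the case ${\bf(A_1)}$, it follows from (\ref{emb}), (\ref{q}) and the pointwise bounds
$$
|\tilde\rho y_{xx}-(\tilde\rho y)_{xx}|\le C\chi_D\rho_hq,\qquad|\tilde\rho y_x-(\tilde\rho y)_x|^2\le C|\rho_hy|\,\chi_D\rho_hq.
$$
\hfill$\Box$

\medskip

Next, write the equation in (\ref{NL}) as $Ly=\chi_\omega u+N(y)$. In the case ${\bf(A_1)}$, with $a=a^{11}$,
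$$
N(y)=(a(y)-1)y_{xx}+a'(y)y_x^2-f(y).
$$
In the other two cases, $N(y)=-f(y)$. Introduce the Banach spaces
$$
X_h=\{y\in\W\mid y(T)=0,\ \|y\|_h<\infty\},\qquad Y_h=\{F\mid\rho_h^kF\in L^2(Q)\},
$$
with the norms $\|y\|_h$ and $|\rho_h^kF|_2$.

\begin{lemma}\label{nonlin}
The map $N$ is of class $C^1$ from the unit ball of $X_h$ to $Y_h$. On this ball, uniformly in $h\in[0,1]$,
$$
|N(y)|_{Y_h}\le C\|y\|_h^k,\qquad\|N'(y)\|\le C\|y\|_h^{k-1},\qquad\|N'(y)-N'(\tilde y)\|\le C\|y-\tilde y\|_h.
$$
\end{lemma}

\noindent{\bf Proof.} Let $N'(y)z$ denote the pointwise derivative in the direction $z$. By ${\bf(H)}$, $N(0)=0$ and $N'(0)=0$. By Taylor's formula, all the assertions follow from
\begin{equation}\label{lip}
|(N'(y)-N'(\tilde y))z|_{Y_h}\le C(\|y\|_h+\|\tilde y\|_h)^{k-2}\|y-\tilde y\|_h\|z\|_h.
\end{equation}
In the cases ${\bf(A_2)}$ and ${\bf(A_3)}$, we have $|f'(y)-f'(\tilde y)|\le C(|y|+|\tilde y|)^{k-2}|y-\tilde y|$, and (\ref{lip}) follows from H\"older's inequality. In the case ${\bf(A_1)}$,
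$$
N'(y)z=(a(y)-1)z_{xx}+2a'(y)y_xz_x+\big(a'(y)y_{xx}+a''(y)y_x^2-f'(y)\big)z.
$$
Put $b=y-\tilde y$. Since $|y|,|\tilde y|\le1$, the function $|(N'(y)-N'(\tilde y))z|$ is at most a constant times
$$
|b||z_{xx}|+(|b_x|+|b||y_x|)|z_x|+\big[|b_{xx}|+|b_x|(|y_x|+|\tilde y_x|)+|b|(1+y_x^2+|y_{xx}|)\big]|z|.
$$
In each term, attach one factor $\rho_h$ to $b$ or its derivative, and one to $z$ or its derivative. Estimate functions in $L^\infty$, first derivatives in $L^4$, and second derivatives in $L^2$. This gives (\ref{lip}). \hfill$\Box$

\medskip

We can now show that every small null-controlled trajectory of (\ref{NL}) decays in $D$.

\begin{lemma}\label{auto}
If $(u,y)\in\A_1(y_0)$ and $\ve=|y_0|_{H^1(\Omega)}+|u|_U$ is sufficiently small, then $y\in X_0$ and $\|y\|_0\le C\ve$.
\end{lemma}

\noindent{\bf Proof.} {\bf Step 1.} By (\ref{mr}) and (\ref{emb}),
$$
\mathcal M_y(t)\le C\ve+C\mathcal M_y(t)^2\quad\mbox{whenever }\mathcal M_y(t)\le1.
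$$
The function $\mathcal M_y$ is continuous and $\mathcal M_y(0^+)\le\ve$. For small $\ve$, a continuity argument gives $\mathcal M_y(T)\le C\ve$.

{\bf Step 2.} The weight $\rho_1$ is bounded, so $\|y\|_1\le C\ve$. Since $\rho_h=1$ on $\omega\times(0,T)$ and $k\ge2$, Lemmas \ref{decay} and \ref{nonlin} give
$$
\|y\|_h\le C\ve+C\|y\|_h^2\quad\mbox{whenever }\|y\|_h<1.
$$
A second continuity argument, with $h$ decreasing from $1$, shows that $\|y\|_h\le C\ve$ for all $h\in(0,1]$. Now let $h\to0$. \hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition \ref{prop}.} Put $Z=U\times X_0$. By Lemma \ref{decay}, $\A_2(y_0)$ is a closed affine subspace of $Z$, and
\begin{equation}\label{Z}
|(v,w)|_Z\le C\big(|y_0|_{H^1(\Omega)}+|v|_U\big)\quad\mbox{for all }(v,w)\in\A_2(y_0).
\end{equation}

{\bf Step 1.} Let $y_0\in H^1_0(\Omega)$ and $F\in Y_0$. The solution $w\in\W$ of $Lw=\chi_\omega v+F$, $w(0)=y_0$, vanishes at $t=T$ if and only if
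$$
\int_0^T\!\!\int_\omega v\varphi\,dxdt=-\int_\Omega y_0\varphi(0)\,dx-\int_QF\varphi\,dxdt
$$
for all $\varphi$ as in Lemma \ref{obs}. By (\ref{O}), the right side is a bounded linear functional of $\chi_\omega\varphi\in U$. The Riesz theorem, applied in the closure of these functions, gives such a $v$ which depends linearly on $(y_0,F)$. By Lemma \ref{decay},
\begin{equation}\label{ctrl}
|(v,w)|_Z\le C\big(|y_0|_{H^1(\Omega)}+|F|_{Y_0}\big).
\end{equation}
For $y_0=0$, we denote this pair by $RF$. Thus $R:Y_0\to Z$ is a bounded linear operator.

\smallskip

{\bf Step 2.} On the unit ball of $Z$, define
$$
\Phi(u,y)=(u,y)-RN(y).
$$
If $(v,w)=\Phi(u,y)$, then $w(0)=y(0)$ and $Lw-\chi_\omega v=Ly-\chi_\omega u-N(y)$. Hence
\begin{equation}\label{equiv}
(u,y)\in\A_1(y_0)\quad\Longleftrightarrow\quad\Phi(u,y)\in\A_2(y_0).
\end{equation}
By Lemma \ref{nonlin}, $\Phi$ is of class $C^1$, with $\Phi(0)=0$ and $\Phi'(0)=I$. So it is a diffeomorphism between two neighborhoods of $0$ in $Z$. Its inverse $\Psi$ satisfies $\Psi'=(\Phi'\circ\Psi)^{-1}$. Therefore Lemma \ref{nonlin} gives, for $\zeta,\tilde\zeta$ in a fixed small ball centered at $0$,
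\begin{equation}\label{Psi}
|\Psi(\zeta)-\zeta|_Z\le C|\zeta|_Z^k,\quad\|\Psi'(\zeta)-I\|\le C|\zeta|_Z^{k-1},\quad\|\Psi'(\zeta)-\Psi'(\tilde\zeta)\|\le C|\zeta-\tilde\zeta|_Z.
\end{equation}
For assertion (1), take $(u,y)=\Psi(v,w)$ and use (\ref{Z}), (\ref{equiv}) and (\ref{Psi}). For assertion (2), Lemma \ref{auto} shows that $|(u,y)|_Z\le C\ve$. We take $(v,w)=\Phi(u,y)$ and use (\ref{equiv}) and Lemma \ref{nonlin}. \hfill$\Box$

\section{Proof of Theorem \ref{th1}}\label{sec3}

We use the map $\Psi$ to turn ${\bf(P_1)}$ into a strongly convex problem on $\A_2(y_0)$. Throughout, $\delta$ is sufficiently small.

\smallskip

{\bf Step 1.} Put $\overline\zeta=(\overline v,\overline w)$. By (\ref{ctrl}) with $F=0$, we have $J(\overline\zeta)\le C\delta^2$. Hence $|\overline v|_U\le C\delta$, and $|\overline\zeta|_Z\le C\delta$ by (\ref{Z}). It follows that $\Psi(\overline\zeta)\in\A_1(y_0)$ and $J(\Psi(\overline\zeta))\le C\delta^2$.

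Let $(u,y)\in\A_1(y_0)$ be any pair with $J(u,y)\le J(\Psi(\overline\zeta))$. Then $|u|_U\le C\delta$, and Lemma \ref{auto} gives $|(u,y)|_Z\le C\delta$. By (\ref{equiv}), $(u,y)=\Psi(\zeta)$ for some $\zeta$ in
$$
\mathcal B=\{\zeta\in\A_2(y_0)\mid|\zeta|_Z\le M\delta\}.
$$
Here $M$ does not depend on the data, and we take it so large that $\overline\zeta\in\mathcal B$. Conversely, $\Psi(\mathcal B)\subset\A_1(y_0)$. Thus the optimal pairs of ${\bf(P_1)}$ are exactly the images under $\Psi$ of the minimizers of $J\circ\Psi$ on the closed convex set $\mathcal B$.

\smallskip

{\bf Step 2.} The functional $J$ is quadratic on $Z$, and $\|J'(\zeta)\|\le C(|\zeta|_Z+\delta)$. Put $\mathcal R=J\circ\Psi-J$. Then
$$
\mathcal R'(\zeta)=J'(\Psi(\zeta))\big(\Psi'(\zeta)-I\big)+J''\big(\Psi(\zeta)-\zeta,\,\cdot\,\big),
$$
where the bilinear form $J''$ is constant. By (\ref{Psi}), for $\zeta,\tilde\zeta\in\mathcal B$,
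\begin{equation}\label{R}
|\mathcal R(\zeta)|\le C\delta^{k+1},\qquad\|\mathcal R'(\zeta)\|\le C\delta^k,\qquad\|\mathcal R'(\zeta)-\mathcal R'(\tilde\zeta)\|\le C\delta|\zeta-\tilde\zeta|_Z.
\end{equation}
The difference of $\zeta=(v,w)$ and $\tilde\zeta=(\tilde v,\tilde w)$ lies in $\A_2(0)$. So (\ref{Z}) gives
\begin{equation}\label{mono}
\big(J'(\zeta)-J'(\tilde\zeta)\big)(\zeta-\tilde\zeta)\ge\beta|v-\tilde v|_U^2\ge c|\zeta-\tilde\zeta|_Z^2.
\end{equation}
By (\ref{R}) and (\ref{mono}), the nonnegative functional $J\circ\Psi=J+\mathcal R$ is strongly convex on $\mathcal B$ for the norm of $Z$. Its minimizing sequences are therefore Cauchy sequences, and it has a unique minimizer $\zeta^*$. By Step 1, $(\overline u,\overline y)=\Psi(\zeta^*)$ is the unique optimal pair of ${\bf(P_1)}$.

\smallskip

{\bf Step 3.} The optimality of $\zeta^*$ and of $\overline\zeta$ gives
$$
\big(J'(\zeta^*)+\mathcal R'(\zeta^*)\big)(\zeta^*-\overline\zeta)\le0,\qquad J'(\overline\zeta)(\zeta^*-\overline\zeta)=0.
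$$
Subtracting, and using (\ref{mono}) and (\ref{R}), we obtain
$$
c|\zeta^*-\overline\zeta|_Z^2\le-\mathcal R'(\zeta^*)(\zeta^*-\overline\zeta)\le C\delta^k|\zeta^*-\overline\zeta|_Z.
$$
Together with (\ref{Psi}), this shows that $|\Psi(\zeta^*)-\overline\zeta|_Z\le C\delta^k$, which implies the first estimate of the theorem. The two optimal values are the minima of $J+\mathcal R$ and of $J$ on $\mathcal B$. By (\ref{R}), they differ by at most $C\delta^{k+1}$. \hfill$\Box$

\section{Proof of Theorem \ref{th2}}\label{sec4}

Let $(\varrho,\vartheta)$ be polar coordinates, and set
$$
M=8k+17,\qquad r_0=\exp(-1-2kM/\theta).
$$
We construct a linear optimal trajectory whose nonlinear term excites modes that are almost invisible from $\omega$.

\smallskip

{\bf Step 1.} We construct the linear optimal pair. Let $\eta(t)=\exp(-\frac3t-\frac3{T-t})$ and $d=\min\{t,T-t\}$. On the complex disk with center $t$ and radius $d/2$, we have $|\eta|\le e^{-2/d}$. Cauchy's inequality gives
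$$
|\eta^{(j)}(t)|\le j!\,(2/d)^je^{-2/d}\le(j!)^2.
$$
For $0<\varrho\le1$, define
$$
g_0(\varrho)=\frac{1-\varrho^2}{2\varrho},\qquad g_j=\mathcal Kg_{j-1},\qquad(\mathcal Kg)(\varrho)=\int_\varrho^1\frac{\varsigma^2-\varrho^2}{2\varrho}\,g(\varsigma)\,d\varsigma.
$$
With $\mathcal D=\partial_\varrho^2+\varrho^{-1}\partial_\varrho-\varrho^{-2}$, we have $\mathcal Dg_0=0$ and $\mathcal D\mathcal Kg=g$. Since $(\varsigma^2-\varrho^2)/2\le(\varsigma-\varrho)\varsigma$, induction gives
$$
0\le\varrho\,g_j(\varrho)\le\frac{(1-\varrho)^{2j+1}}{(2j+1)!}.
$$
As $(j!)^2\le4^{-j}(2j+1)!$, the series
$$
V(\varrho,t)=\sum_{j\ge0}\eta^{(j)}(t)g_j(\varrho)
$$
converges locally uniformly on $(0,1]\times[0,T]$, together with all its time derivatives. It satisfies $V=\eta g_0+\mathcal KV_t$. Hence $V$ is smooth, vanishes to infinite order at $t=0$ and $t=T$, and
\begin{equation}\label{V}
V_t=\mathcal DV,\qquad V(1,t)=0,\qquad V_\varrho(1,t)=-\eta(t).
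\end{equation}

Choose a smooth function $\xi_2(\varrho)$ equal to $0$ for $\varrho\le r/4$ and to $1$ for $\varrho\ge r/2$. Set
$$
w_*=\xi_2V\cos\vartheta,\qquad v_*=Lw_*,\qquad y_*=w_*-\frac\beta\alpha(\partial_tv_*+\Delta v_*).
$$
By (\ref{V}), $v_*$ is smooth and supported in $\{\varrho\le r/2\}$. It vanishes at $t=T$, and $(v_*,w_*)\in\A_2(0)$. For any $(v,w)\in\A_2(0)$, integration by parts gives
$$
\alpha\int_Q(w_*-y_*)w\,dxdt+\beta\int_0^T\!\!\int_\omega v_*v\,dxdt=\beta\int_Q\big[(\partial_tv_*+\Delta v_*)w+v_*Lw\big]dxdt=0.
$$
Therefore the optimal pair of ${\bf(P_2)}$ for $y_0=0$ and $y_d=\delta y_*$ is $(\overline v,\overline w)=\delta(v_*,w_*)$.

\smallskip

{\bf Step 2.} We test $|w_*|^k$ against high angular modes. Let $\mathcal J_m$ be the Bessel function of integer order $m$, and $j_m$ its first positive zero. We use the following classical facts (\cite[Sections 9.1 and 9.5]{AS}). For $x\ge0$,
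$$
|\mathcal J_m(x)|\le\min\Big\{1,\frac{(x/2)^m}{m!}\Big\},\qquad4\mathcal J_m''=\mathcal J_{m-2}-2\mathcal J_m+\mathcal J_{m+2}.
$$
Also, as $m\to\infty$, $j_m/m\to1$ and $m^{2/3}\mathcal J_m'(j_m)$ tends to a negative constant. So, for large $m$, we have $j_m\le2m$, and $b_m(\varrho)=\mathcal J_m(j_m\varrho)$ satisfies on $[0,1]$
\begin{equation}\label{b}
0\le b_m\le\min\{1,(e\varrho)^m\},\qquad b_m(1)=0,\qquad b_m'(1)\le-2,\qquad|b_m''|\le4m^2.
\end{equation}
The function $\varphi_m=e^{-j_m^2(T-t)}b_m(\varrho)\cos m\vartheta$ solves $\varphi_t+\Delta\varphi=0$ and vanishes on $\Sigma$. We claim that
\begin{equation}\label{low}
\Big|\int_Q|w_*|^k\varphi_m\,dxdt\Big|\ge e^{-Mm}\quad\mbox{for all large even }m.
\end{equation}

For even $m$, the integral equals
\begin{equation}\label{fact}
c_m\int_0^T\!\!\int_0^1|\xi_2V|^ke^{-j_m^2(T-t)}b_m\,\varrho\,d\varrho dt,\qquad c_m=2\int_{-\pi/2}^{\pi/2}\cos^k\vartheta\cos m\vartheta\,d\vartheta.
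\end{equation}
At $\pm\pi/2$, the derivatives of $\cos^k\vartheta$ of order less than $k$ vanish. Since $k$ is odd, the $k$-th derivative equals $\mp k!$ there. Integrating by parts $k+1$ times, we find that $m^{k+1}|c_m|\to4\,k!$ along even $m$.

The integrand of the double integral in (\ref{fact}) is nonnegative. So we may restrict it to the set
$$
e^{-4m}\le1-\varrho\le2e^{-4m},\qquad1/m\le T-t\le2/m.
$$
On this set, $\xi_2=1$ and $\eta\ge ce^{-3m}$ for large $m$. Taylor's formula at $\varrho=1$, with (\ref{V}) and (\ref{b}), gives
$$
V\ge ce^{-7m}-Ce^{-8m}\ge e^{-8m},\qquad b_m\ge e^{-4m}.
$$
Moreover, $e^{-j_m^2(T-t)}\ge e^{-8m}$. Hence the double integral is at least $e^{-(8k+16)m}/(2m)$, and (\ref{low}) follows.

\smallskip

{\bf Step 3.} Step 1 of the proof of Lemma \ref{auto} uses no geometric condition. It applies here because $n=2$ and $|f(y)|\le C(|y|^k+|y|^{k+1})$. Thus
\begin{equation}\label{small}
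|y|_\W\le C|u|_U\quad\mbox{for all }(u,y)\in\A_1(0)\mbox{ with }|u|_U\mbox{ small}.
\end{equation}
The pair $(0,0)$ is admissible and has cost at most $C\delta^2$. By (\ref{small}), for small $\delta$, ${\bf(P_1)}$ has a minimizing sequence which is bounded in $U\times\W$. The embedding $\W\subset L^q(Q)$ is compact for every $q<\infty$, so a weak limit of this sequence is an optimal pair.

Now suppose that $(u,y)\in\A_1(0)$ and $|u-\delta v_*|_U\le\delta^{1+\theta}$. By (\ref{small}), $|f(y)|_2\le C\delta^k$. Then (\ref{mr}) gives $|y-\delta w_*|_\W\le C\delta^{1+\theta}$, and hence
$$
\big|f(y)-\delta^k|w_*|^k\big|_{L^1(Q)}\le C\delta^{k+\theta}.
$$
Since $y(0)=y(T)=0$, testing (\ref{NL}) with $\varphi_m$ and using (\ref{b}) gives
$$
\Big|\int_Qf(y)\varphi_m\,dxdt\Big|=\Big|\int_0^T\!\!\int_\omega u\varphi_m\,dxdt\Big|\le C\delta(er)^m.
$$
We combine these two estimates with (\ref{low}) and $|\varphi_m|\le1$. For all large even $m$,
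$$
e^{-Mm}\le C\delta^\theta+C\delta^{1-k}(er)^m,
$$
where $C$ depends on neither $m$ nor $\delta$. Let $m$ be the least even integer with $m\ge\theta|\ln\delta|/(2M)$. Then $e^{-Mm}\ge e^{-2M}\delta^{\theta/2}$, and $(er)^m\le\delta^k$ because $r\le r_0$. We arrive at $\delta^{\theta/2}\le C(\delta^\theta+\delta)$, which is false for small $\delta$. \hfill$\Box$

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{carl}.} For a constant $K\ge4$ to be chosen, set
$$
G(s)=s-\sigma\ln(s+K),\qquad g=G(\phi/\tau),\qquad z=\tau^je^{\sigma g}p=\frac{\tau^je^{\sigma s}}{s+K}\,p.
$$
For $s\ge-2$, we have $|G'-1|\le2/K$ and $\sigma G''=(s+K)^{-2}$. The logarithm will provide additional positivity in the layer $|\phi|\le C\tau$. All integrals below are taken in $(x,\tau)$.

\smallskip

{\bf Step 1.} A direct computation gives
\begin{equation}\label{conj}
Sz+\sigma Az=\tau^je^{\sigma g}(\sigma p_\tau+\Delta p)+\sigma j\tau^{-1}z,
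\end{equation}
where
$$
Sz=\Delta z+Bz,\qquad B=|\nabla g|^2-g_\tau,\qquad Az=z_\tau-2\nabla g\cdot\nabla z-(\Delta g)z.
$$
Integration by parts yields
\begin{align*}
2\int Sz\,Az&=\int4\nabla^2g(\nabla z,\nabla z)+\big[4\nabla^2g(\nabla g,\nabla g)-4\nabla g\cdot\nabla g_\tau+g_{\tau\tau}-\Delta^2g\big]z^2,\\
\int\tau^{-1}z\,Sz&=\int\tau^{-1}\big(Bz^2-|\nabla z|^2\big).
\end{align*}
The only boundary term is $-2\int\!\int_\Gamma\partial_\nu g\,|\partial_\nu z|^2$, in the first identity. It vanishes for small $\tau_*$, because the support of $z$ then meets $\Gamma$ only in $\Gamma\cap\overline D$, where $\partial_\nu\phi=0$. The computation is first made for smooth functions, and extends to $W^{2,1}_2$ by density.

The derivatives of $g$ are
\begin{gather*}
\nabla g=\frac{G'\nabla\phi}\tau,\qquad\nabla^2g=\frac{G'\nabla^2\phi}\tau+\frac{G''\nabla\phi\otimes\nabla\phi}{\tau^2},\qquad g_\tau=-\frac{G'\phi}{\tau^2},\\
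\nabla g_\tau=-\frac{G'\nabla\phi}{\tau^2}-\frac{G''\phi\nabla\phi}{\tau^3},\qquad g_{\tau\tau}=\frac{2G'\phi}{\tau^3}+\frac{G''\phi^2}{\tau^4}.
\end{gather*}
Substituting them, we obtain
\begin{equation}\label{id}
\begin{aligned}
2\int Sz\,Az-\mu\int\frac z\tau\,Sz={}&\int\frac1\tau(4G'\nabla^2\phi+\mu I)(\nabla z,\nabla z)+\int\Big(\frac{B_1}{\tau^3}-\Delta^2g\Big)z^2\\
&+\int G''\Big[\frac{4(\nabla\phi\cdot\nabla z)^2}{\tau^2}+\frac{(2G'|\nabla\phi|^2+\phi)^2}{\tau^4}z^2\Big],
\end{aligned}
\end{equation}
where
$$
B_1=4(G')^3\nabla^2\phi(\nabla\phi,\nabla\phi)+(4-\mu)(G')^2|\nabla\phi|^2+(2-\mu)G'\phi.
$$

{\bf Step 2.} The inequalities (\ref{pc}) and $|\nabla\phi|^2+\phi>0$ are strict on the compact set $\{0\le\phi\le\ell\}$. Hence there is $c>0$ such that, for all large $K$ and small $\tau_*$,
$$
\sigma(4G'\nabla^2\phi+\mu I)\ge0,\qquad\sigma B_1\ge c,\qquad(2G'|\nabla\phi|^2+\phi)^2\ge c
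$$
on $\{-2\tau\le\phi\le\ell,\ \tau<\tau_*\}$. On the same set, with $C$ independent of $K$,
$$
|\Delta^2g|\le C\sum_{i=1}^4\frac{|G^{(i)}(s)|}{\tau^i}\le C\Big(\frac1{\tau^2}+\frac1{K\tau^3}+\frac1{K^2\tau^4(s+K)^2}\Big).
$$
We also have
$$
|Sz+\sigma Az|_2^2\ge|Sz|_2^2+2\sigma\int Sz\,Az,\qquad\Big|\mu\int\frac z\tau\,Sz\Big|\le|Sz|_2^2+\frac{\mu^2}4\int\frac{z^2}{\tau^2}.
$$
Multiply (\ref{id}) by $\sigma$. Fix $K$ large, and then $\tau_*$ small. It follows that
$$
\int\frac{z^2}{\tau^3}+\int\frac1{(s+K)^2}\Big[\frac{(\nabla\phi\cdot\nabla z)^2}{\tau^2}+\frac{z^2}{\tau^4}\Big]\le C|Sz+\sigma Az|_2^2.
$$
After decreasing $\tau_*$ once more, the first integral absorbs the contribution of $\sigma j\tau^{-1}z$ in (\ref{conj}). Finally,
$$
\tau^je^{\sigma g}|\nabla\phi\cdot\nabla p|\le|\nabla\phi\cdot\nabla z|+C\tau^{-1}|z|,
$$
and $1\le s+K\le K(s+3)$ for $s\ge-2$. This gives (\ref{C}). \hfill$\Box$

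\end{document}
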